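# Linear RNN Scaling Laws Without Power-Law Assumptions: A Gaussian Teacher in the Proportional Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws for sketched linear RNNs have been derived by assuming power-law spectra. We show that a recurrence can generate a scaling law by itself. The teacher is a $d$-dimensional linear RNN with i.i.d. Gaussian weights of gain $g\le1$, started at rest and driven by white noise. A learner trains on $N$ sequences of length $P$, seen through a Gaussian sketch of width $M$, and predicts at position $p$ from $k$ tokens. We average over the teacher and let $d\to\infty$ with $M/d$, $N/d$ and all lengths fixed. For $P\ge2p$, the least squared loss of any learner is, up to absolute constants,
$$\min\Big\{p,\ \frac1{1-g^2},\ \frac d{Mk}+\sqrt{\frac dM}+\frac d{NP}\Big\}.$$
Gradient descent attains this law. Given enough tokens, and below the trivial loss, a finite training horizon $R$ adds terms of exact order $(d/Rk)^{1/2}+(d/R)^{1/3}$. At $g=1$ we obtain two further results. For a known teacher, narrow sketches and late positions, we determine the exact crossover from $2d/(Mk)$ to $\sqrt{e\,d/M}$. For fully observed states and every $P$, the optimal excess loss has order $\min\{p,\ \delta+p\delta(1+\delta)/P^2\}$, where $\delta=d/(NP)$. This identifies when longer sequences beat more sequences on a fixed test distribution.

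## 1 Introduction

The loss of an autoregressive model falls as a power of its size and of its training set (Kaplan et al., 2020; Hoffmann et al., 2022). Most solvable accounts of this fact place a power law in the data and compute how learning transforms its exponent (Maloney et al., 2022; Bordelon et al., 2024; Lin et al., 2024). Yet Barkeshli et al. (2026) observe scaling laws for next-token prediction on random graphs that have no power-law structure.

Our starting point is *Linear RNN Scaling Laws: When Longer Sequences Beat More Sequences* (Anonymous, 2026). It models pretraining by a latent linear RNN observed through a Gaussian sketch. Its exponents are functions of three assumed spectral exponents, and its student reads one token. The advantage it finds for long sequences concerns an objective that changes with the training length. Under a fixed stationary objective, Chen et al. (2026) find that constant-length sequences attain the best order within the range of their analysis. Two questions remain. Can sequential dynamics be the origin of a scaling law? And when does a fixed prediction task require long training sequences?

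We keep the sketched teacher–student model and remove every spectral assumption. The innovations are white, and the transition is a Gaussian matrix at or near the usual variance $1/d$. We also give the student a context window. Our contributions, all in the proportional limit and on average over the teacher, are the following.

1. **A scaling law generated by the dynamics.** For $P\ge2p$ we determine the optimal loss over all learners, jointly in width, context and tokens, up to absolute constants (Theorem 3.1). Memory changes the width needed for a loss $\ell$ from $d/\ell$ to $d/\ell^2$.
2. **Optimization exponents.** Under an explicit token condition, we prove matching bounds for finite-sample gradient descent. The training-time exponent is $1/2$ for short contexts and $1/3$ for long ones (Theorem 3.2).
3. **Exact constants.** At critical gain, we compute the width–context crossover function of the optimal filter for narrow sketches and late positions (Theorem 3.3).
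4. **Length versus count.** At critical gain with observed states, we determine the optimal excess loss for all training and test lengths (Theorem 3.4). The lower bound holds at every width.

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. For a quantity that depends on $d$, upper bounds refer to its limit superior and lower bounds to its limit inferior. Ratios such as $d/M$ stand for their limits. We write $\tau=d^{-1}\operatorname{Tr}$ for square matrices of any size, $\|D\|_G^2=\operatorname{Tr}(DGD^\top)$, and $X_+$ for the positive part of a symmetric matrix. Limits of random variables are in probability.

## 2 Preliminary

### 2.1 Problem Setup

**Latent teacher and sketched observations.** A trajectory follows
$$x_0=0,\qquad x_{j+1}=Ax_j+\xi_{j+1},\qquad u_j=Sx_j\in\mathbb R^M,$$
with i.i.d. $\xi_j\sim\mathcal N(0,I_d)$. The training set contains $N$ trajectories $u_1,\dots,u_{P+1}$, independent given $(A,S)$. The context at position $j$ is $z_j=(u_j,\dots,u_{j-k+1})\in\mathbb R^{Mk}$, padded with zeros.

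**Evaluation.** Fix $1\le k\le p$. On a fresh trajectory, a prediction $\hat u$ has loss $M^{-1}\mathbb E\|u_{p+1}-\hat u\|^2$. The expectation includes $A$, $S$ and the training set. A *learner* is any measurable function of $S$, the training set and $z_p$. The infimum of the loss over learners is $\mathcal L^\star$. The innovation contributes an irreducible loss of $1$. The zero predictor has limiting loss
$$V_p=\sum_{i=0}^pg^{2i}\asymp\min\{p,(1-g^2)^{-1}\}.$$

**Oracle risk.** For $B\in\mathbb R^{M\times Mk}$ and $\lambda\ge0$, let
$$\mathcal R_j(B)=\tfrac1M\mathbb E\big[\|u_{j+1}-Bz_j\|^2\mid A,S\big],\qquad \mathcal K_\lambda(k,p)=\lim_{d\to\infty}\mathbb E\min_B\Big\{\mathcal R_p(B)+\tfrac\lambda M\|B\|_F^2\Big\}.$$
Since the process is Gaussian given $(A,S)$, the number $\mathcal K_0$ is the optimal loss when the teacher is known. Likewise, $\mathcal K_\lambda$ is the optimal loss when the context is also corrupted by independent $\mathcal N(0,\lambda I)$ noise.

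**Gradient descent.** With sums over the $N$ trajectories and the positions $1\le j\le P$, put
$$f(B)=\frac1{2MNP}\sum\|u_{j+1}-Bz_j\|^2,\qquad \widehat G=\frac1{NP}\sum z_jz_j^\top .$$
The student starts at $B_0=0$ and iterates $B_t=B_{t-1}-\gamma_t\nabla f(B_{t-1})$ for $t\le L$. For $k=1$, after rescaling $u$, this is the training problem of Anonymous (2026) with $\Sigma_0=\Sigma_\xi=I/d$.

### 2.2 Standing Assumptions

**Assumption 1 (Gaussian teacher).** The matrices $A$ and $S$ are independent, with i.i.d. entries $\mathcal N(0,g^2/d)$ and $\mathcal N(0,1/d)$ respectively, where $0<g\le1$.

**Assumption 2 (Proportional limit).** As $d\to\infty$, we have $M/d\to m\in(0,1)$ and $N/d\to\nu\in(0,\infty)$. The parameters $g,k,p,P$ are fixed. We write $\delta=1/(\nu P)$.

Our constants are uniform in all these parameters, so the bounds cover every relation among them.

**Assumption 3 (Stable steps).** The steps satisfy $0\le\gamma_t\le M/\|\widehat G\|_{\rm op}$ and $\sum_t\gamma_t=R$, where $R=M/\lambda$ for a fixed $\lambda>0$. The steps and their number may depend on the data.

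Any stable schedule of total mass $R$ qualifies, including warmup–stable–decay.

## 3 Main result

The standing assumptions hold throughout. We first reduce the matrix filtering problem to a recursion in the plane.

**Proposition 3.1 (Scalar recursion for the oracle risk).** *The limit $\mathcal K_\lambda(k,p)$ exists. There are $\psi_s\in[0,1)$ and $y_s>0$, for $0\le s\le p$, such that $\psi_0=0$, $y_0=\mathcal K_\lambda(k,p)$, $y_p=1-\psi_p$, and*
$$y_s=(1-\psi_s)(1+g^2y_{s+1}),\qquad \psi_{s+1}=\psi_s-\frac{\psi_s(1-\psi_s)}{y_s}+\mathbf 1_{\{s<k\}}\frac{m\,y_{s+1}}{\lambda+y_{s+1}}.\tag{1}$$

**Theorem 3.1 (Scaling law over all learners).** *If $P\ge2p$, then*
$$\mathcal L^\star\asymp\min\Big\{V_p,\ \frac d{Mk}+\sqrt{\frac dM}+\frac d{NP}\Big\}.$$
*The lower bound holds for every $P$. The upper bound is attained by the zero predictor or by early-stopped gradient descent on at most $k$ lags.*

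For the next result, define
$$F(k,\lambda)=\frac1{mk}+\frac1{\sqrt m}+\Big(\frac\lambda{mk}\Big)^{1/2}+\Big(\frac\lambda m\Big)^{1/3}.$$

**Theorem 3.2 (Scaling law for gradient descent).** *Let $P\ge2p$ and*
$$F=F(k,M/R)=\frac d{Mk}+\Big(\frac dM\Big)^{1/2}+\Big(\frac d{Rk}\Big)^{1/2}+\Big(\frac dR\Big)^{1/3}.$$
*Then $\mathbb E\mathcal R_p(B_L)\gtrsim\min\{V_p,F\}$. There is an absolute constant $C_0$ such that*
$$\frac{NP}d\ge C_0\Big(\frac1F+\frac k{F^2}\Big)\tag{2}$$
*implies $\mathbb E\mathcal R_p(B_L)\lesssim F$. In particular, the loss has order $F$ when (2) holds and $F\le V_p$.*

**Theorem 3.3 (Exact width–context crossover).** *Let $g=1$. After the limit $d\to\infty$, let $m\to0$, $k\sqrt m\to\kappa\in[0,\infty]$ and $p\min\{mk,\sqrt m\}\to\infty$. Then*
$$\mathcal K_0(k,p)\sim\begin{cases}2/(mk),&\kappa=0,\\ \Lambda(\kappa)/\sqrt m,&0<\kappa<\infty,\\ \sqrt{e/m},&\kappa=\infty.\end{cases}$$
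*Here $\Lambda(\kappa)$ is the unique $\Lambda>\sqrt e$ satisfying*
$$\kappa=2\int_{Y_-}^{\Lambda}\frac{dY}{\sqrt{1-2Y^2\log(\Lambda/Y)}},\tag{3}$$
*where $Y_-$ is the zero of the radicand in $(1,\Lambda)$.*

Finally, suppose that the learner sees the latent training states and the whole test prefix $x_1,\dots,x_p$. Let $1+\mathcal E_p$ be the limit of the least achievable value of $d^{-1}\mathbb E\|x_{p+1}-\hat x\|^2$.

**Theorem 3.4 (Sequence length versus sequence count).** *Let $g=1$. For all $\nu>0$ and all $P,p\ge1$,*
$$\mathcal E_p\asymp\min\Big\{p,\ \delta+\frac{p\,\delta(1+\delta)}{P^2}\Big\},\qquad\delta=\frac d{NP}.$$
*At every width and context length, $\liminf_d\mathcal L^\star\ge1+\mathcal E_p$.*

**Proof sketch.** A pairing argument shows that normalized traces cannot distinguish the single matrix $A$ from independent copies used at different times. It also makes different training positions behave as independent samples. Each Kalman step then acts on a spectral curve through (1). A telescoping identity confines these curves to $\psi y\le2$, which gives the width, context and optimization exponents. The continuum limit of (1) has a first integral, which gives Theorem 3.3. A Gaussian comparison transfers the oracle bounds to gradient descent. The data bounds come from the exact posterior of $A$.

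### 3.1 Interpretations

**Where the power law comes from.** At $g=1$, powers of $A$ preserve total variance but concentrate it in fewer and fewer directions. The bound $\psi y\le2$ says that $\psi d$ random measurements leave a variance of at most $2/\psi$ per coordinate, however long the process has run. Criticality alone would not do this. For an orthogonal transition, $x_{p+1}$ has covariance $(p+1)I$, and $k$ tokens explain at most a fraction $mk$ of its variance. Exact criticality is also unnecessary, since for $g<1$ the power laws hold for all losses below $V_p$.

**Width and context.** For $k\lesssim\sqrt{d/M}$, only the product $Mk$ matters. Beyond this length, more context improves the loss by at most a constant factor. A one-token predictor has oracle loss of order $d/M$, while the Kalman filter, itself a linear RNN, has loss of order $\sqrt{d/M}$. Both are capped at $V_p$.

**When longer sequences win.** Take $g=1$ and observed states. Fix the test position and the token budget, with $\delta\le p$. The excess loss falls as $P^{-2}$ from $P\asymp\sqrt{\delta(1+\delta)}$ until
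$$P_\star\asymp\sqrt{p\,(1+\delta)},$$
and has order $\delta$ afterwards. In the falling range, doubling the length and halving the count gains a factor of four in the rate. Beyond $P_\star$, length and count are interchangeable. With at least $d$ tokens, training length of order $\sqrt p$ is necessary and sufficient for the optimal order at position $p$.

### 3.2 Resource-optimal allocation

**Corollary 3.1.** *Let $P\ge2p$ and $2\le\ell\le cV_p$, where $c$ is a small absolute constant. Any learner with loss at most $\ell$ needs*
$$M\gtrsim d/\ell^2,\qquad Mk\gtrsim d/\ell,\qquad NP\gtrsim d/\ell .$$
*The gradient-descent student therefore needs $M^2k\gtrsim d^2/\ell^3$ weights, and it also needs $R\gtrsim d/\ell^3$. With $k=\lfloor\ell\rfloor$, it attains loss $O(\ell)$ while meeting all these bounds up to constants.*

## 4 Related work

**Solvable scaling-law models.** Lin et al. (2024) analyze sketched regression with power-law spectra. Anonymous (2026) and Chen et al. (2026) extend that analysis to trajectories, and we take the sketched model from them. Their bounds are nonasymptotic and concern one-token gradient descent with a symmetric teacher. Ours are asymptotic, concern a nonsymmetric teacher, and include context length and lower bounds for all learners. Exponents have also been traced to manifold dimension (Sharma & Kaplan, 2022), to language statistics (Cagnetta et al., 2026), and to the softmax (Liu et al., 2026). The last mechanism also gives a time exponent of $1/3$.

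**Random recurrent networks.** Heavy-tailed covariance spectra at criticality are known. Belinschi et al. (2025) prove a $t^{-1/2}$ tail for critical free perpetuities with finite-variance coefficients. Zavatone-Veth (2026) derives a functional equation for the stationary covariance spectrum of the Gaussian recurrence used here, and Feng (2026) treats continuous time near instability. The unobserved step in (1) and Lemma B.1 are finite-time counterparts of the first two results. We add partial observation, learning, and the resulting risk laws. The untying argument adapts a known property of R-diagonal elements (Haagerup & Larsen, 2000). A similar insensitivity to weight sharing appears in recurrent kernels (Alemohammad et al., 2021).

**High-dimensional filtering.** Vakili & Hassibi (2008) use Stieltjes transforms for Riccati recursions with independently redrawn coefficients. Bravi et al. (2017) and Bravi & Sollich (2017) study hidden-state inference in continuous-time random networks with known couplings. They use random-matrix and statistical-physics methods, and the latter work examines critical scaling.

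**Trajectories and length generalization.** Tu et al. (2024) show that least squares from sufficiently many trajectories behaves as if tokens were independent. Marsden et al. (2024) prove length-generalization guarantees for spectral filtering with positive semidefinite transitions. Theorem 3.4 gives a two-sided average-case law that also covers $NP<d$.

## 5 Conclusion

A Gaussian linear recurrence driven by white noise produces power laws in width, context, data and training time, with no exponent supplied as input. Our results take $d\to\infty$ first and use squared loss. We do not give finite-$d$ rates or treat non-Gaussian teachers. For sketched observations with $P<2p$, we prove only lower bounds.

## References

Alemohammad, Wang, Balestriero, Baraniuk. The recurrent neural tangent kernel. ICLR, 2021.

Anonymous. Linear RNN scaling laws: When longer sequences beat more sequences. Under review, 2026.

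Barkeshli, Alfarano, Gromov. On the origin of neural scaling laws: from random graphs to natural language. arXiv:2601.10684, 2026.

Belinschi, Kołodziejek, Szpojankowski. Free perpetuities I: Existence, subordination and tail asymptotics. arXiv:2503.10319, 2025.

Bordelon, Atanasov, Pehlevan. A dynamical model of neural scaling laws. ICML, 2024.

Bravi, Opper, Sollich. Inferring hidden states in Langevin dynamics on large networks: Average case performance. Phys. Rev. E, 2017.

Bravi, Sollich. Critical scaling in hidden state inference for linear Langevin dynamics. J. Stat. Mech., 2017.

Cagnetta, Raventós, Ganguli, Wyart. Deriving neural scaling laws from the statistics of natural language. arXiv:2602.07488, 2026.

Chen, Zheng, Liu, Zhou, Zhou. Learning from transients: Linear RNN scaling laws in stationary prediction. arXiv:2609.27964, 2026.

Feng. Covariance spectra of random linear systems near instability. arXiv:2610.34920, 2026.

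Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.

Haagerup, Larsen. Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras. J. Funct. Anal., 2000.

Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556, 2022.

Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

Lin, Wu, Kakade, Bartlett, Lee. Scaling laws in linear regression: Compute, parameters, and data. NeurIPS, 2024.

Liu, Liu, Pehlevan, Gore. Universal one-third time scaling in learning peaked distributions. arXiv:2602.03685, 2026.

Maloney, Roberts, Sully. A solvable model of neural scaling laws. arXiv:2210.16859, 2022.

Marsden, Dogariu, Agarwal, Chen, Suo, Hazan. Provable length generalization in sequence prediction via spectral filtering. arXiv:2411.01035, 2024.

Mingo, Speicher. *Free Probability and Random Matrices*. Springer, 2017.

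Sharma, Kaplan. Scaling laws from the data manifold dimension. JMLR, 2022.

Silverstein, Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. J. Multivariate Anal., 1995.

Tu, Frostig, Soltanolkotabi. Learning from many trajectories. JMLR, 2024.

Vakili, Hassibi. A Stieltjes transform approach for studying the steady-state behavior of random Lyapunov and Riccati recursions. IEEE CDC, 2008.

Wagner, Couillet, Debbah, Slock. Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. IEEE Trans. Inf. Theory, 2012.

Zavatone-Veth. Stationary covariance spectra of discrete-time non-normal random recurrent dynamics. arXiv:2606.31944, 2026.

# Supplementary Material

## A Preliminaries: sketched filtering

The Gaussian matrices below have operator norms that are bounded with probability tending to one and have bounded moments of every order. Hence convergence in probability implies convergence of expectations for any quantity dominated by a polynomial in these norms. We use this without further comment.

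### A.1 Kalman identities

Call the times $p-k<j\le p$ *observed*. Set $\Pi_1=I$ and
$$\Pi_{j+1}=I+A\Pi_j^+A^\top,\qquad \Pi_j^+=\begin{cases}\Pi_j-\Pi_jS^\top(S\Pi_jS^\top+\lambda I)^{-1}S\Pi_j,&j\text{ observed},\\ \Pi_j,&\text{otherwise.}\end{cases}$$
Then $\Pi_j$ is the covariance of $x_j$ given the noisy observed tokens before time $j$. The minimum defining $\mathcal K_\lambda$ equals $M^{-1}\operatorname{Tr}(S\Pi_{p+1}S^\top)$. Also,
$$I\preceq\Pi_j\preceq\Sigma_j:=\sum_{i<j}A^i(A^i)^\top .$$
Since $m<1$, the matrix $S\Pi_jS^\top\succeq SS^\top$ is bounded below with probability tending to one. Lemma E.1 therefore gives deterministic limits
$$\varphi_j(t)=\lim\tau\big[\Pi_j(I+t\Pi_j)^{-1}\big],\qquad t\ge0,$$
and likewise $\varphi_j^+$ for $\Pi_j^+$. Define the curve
$$\Gamma_j=\{(t\varphi_j(t),\varphi_j(t)):t\ge0\}\subset[0,1)\times(0,\infty).$$

### A.2 Proof of Proposition 3.1

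By Lemma E.1, in the form (U1), we may use independent copies of $A$ and $S$ at each time. The last sketch is then independent of $\Pi_{p+1}$, so $\mathcal K_\lambda=\varphi_{p+1}(0)$.

*Propagation.* Let $(\psi,y)\in\Gamma_{j+1}$ have parameter $t>0$, and put $\eta=1-\psi=\lim\tau[(I+t\Pi_{j+1})^{-1}]$. Diagonalize $\Pi_j^+$, with eigenvalues $\pi_i$. Lemma E.2 with $D=(1+t)I$ and $C_i=tg^2\pi_iI$ gives
$$\eta^{-1}=1+t+tg^2y',\qquad\text{where } y'=\varphi_j^+(t'),\quad t'=tg^2\eta .$$
Since $y=(1-\eta)/t$, it follows that
$$y=(1-\psi)(1+g^2y'),\qquad t'y'=\psi-\psi(1-\psi)/y.\tag{4}$$
By continuity, these identities also hold at $t=0$.

*Conditioning.* If $j$ is unobserved, then $(t'y',y')\in\Gamma_j$. Suppose that $j$ is observed and $\lambda>0$. Then
$$\Pi_j^+(I+t'\Pi_j^+)^{-1}=(\Pi_j^{-1}+t'I+S^\top S/\lambda)^{-1}.$$
Lemma E.2 with $C_i=I/\lambda$ gives
$$y'=\varphi_j\Big(t'+\frac m{\lambda+y'}\Big),\qquad\text{so}\qquad\Big(t'y'+\frac{my'}{\lambda+y'},\ y'\Big)\in\Gamma_j.\tag{5}$$
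This extends to $\lambda=0$. Indeed, $\Pi_j^+$ is Lipschitz in $\lambda$, uniformly in $d$ with probability tending to one. Moreover $y'$ stays positive, because $\Pi_j^+$ dominates the projection onto $\ker S$.

Start from $(0,\mathcal K_\lambda)\in\Gamma_{p+1}$ and apply (4) and (5) repeatedly. This gives (1), with
$$(\psi_s,y_s)\in\Gamma_{p+1-s}.$$
On $\Gamma_1$ we have $y=1-\psi$, which is the terminal condition. ∎

Unrolling the first equation of (1) gives
$$y_s=\sum_{i=s}^pg^{2(i-s)}\prod_{r=s}^i(1-\psi_r).\tag{6}$$

### A.3 Proof of Theorem 3.1

*Lower bound.* Revealing $A$ makes the training set irrelevant, so Theorem B.1 gives $\mathcal L^\star\gtrsim\min\{V_p,F(k,0)\}$. Lemma D.1 and (12) give $\mathcal L^\star\gtrsim\min\{V_p,\delta\}$. The larger of these two minima is at least half of $\min\{V_p,F(k,0)+\delta\}$.

*Upper bound.* The zero predictor attains $V_p$. Put $\ell=F(k,0)+\delta\ge1$ and $C_1=\max\{1,2C_0\}$. Choose
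$$k'=\min\{k,\lfloor\ell\rfloor\},\qquad\lambda=mk'(C_1\ell)^2 .$$
The third term of $F'=F(k',\lambda)$ equals $C_1\ell$, and the fourth is at most $C_1\ell$. The second is at most $\ell$. The first is at most $\max\{\ell,2/(m\ell)\}\le2\ell$. Thus $C_1\ell\le F'\le5C_1\ell$. Since $k'\le F'$,
$$C_0\big(1/F'+k'/F'^2\big)\le1/\ell\le1/\delta .$$
So (2) holds, and Theorem 3.2 gives loss $O(\ell)$. ∎

### A.4 Proof of Corollary 3.1

If $c$ is small, a loss of at most $\ell\le cV_p$ forces the second argument of each minimum in Theorems 3.1 and 3.2 to be $O(\ell)$. This gives the necessary conditions. Conversely, take $k=\lfloor\ell\rfloor\le p$, $m=\ell^{-2}$ and $R/d\to\ell^{-3}$. Then $F\asymp\ell$, and (2) holds when $NP$ is a sufficiently large constant multiple of $d/\ell$. ∎

## B Approximation error

### B.1 Bounds on the spectral curves

**Lemma B.1.** *Every $(\psi,y)\in\Gamma_n$ satisfies $\psi y\le2$. If $g=1$ and no time before $n$ is observed, then also*
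$$y\ge\frac{1-\psi}{\psi/2+1/n}.$$

*Proof.* First take $g=1$ with no observations. By continuity, assume $\psi>0$. Trace $(\psi_0,y_0)=(\psi,y)$ backward by (4), obtaining $(\psi_i,y_i)\in\Gamma_{n-i}$. With $a_i=\psi_i(1-\psi_i)/y_i$, the identities (4) become
$$\psi_{i+1}=\psi_i-a_i,\qquad a_{i+1}=a_i(1-\psi_{i+1}).$$
On $\Gamma_1$ we have $a_{n-1}=\psi_{n-1}$, so set $\psi_n=0$. The numbers $a_0,\dots,a_{n-1}$ decrease and sum to $\psi$. Since $\psi_i^2-\psi_{i+1}^2=2a_i\psi_{i+1}+a_i^2$,
$$a_0-a_{n-1}=\sum_{i<n}a_i\psi_{i+1}=\frac{\psi^2}2-\frac12\sum_{i<n}a_i^2 .$$
Now use $0\le a_{n-1}\le\psi/n$ and $0\le\sum a_i^2\le a_0\psi$ to get
$$\frac{\psi^2}{2+\psi}\le a_0\le\frac{\psi^2}2+\frac\psi n .$$
The right inequality is the lower bound on $y$. The left gives $\psi y\le(1-\psi)(2+\psi)\le2$.

In general, $\Pi_n$ is dominated by the matrix $\Sigma_n$ built from $A/g$. At fixed $t$, the quantity $\psi y=t\varphi_n(t)^2$ is monotone in the matrix, so the bound persists. ∎

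### B.2 General upper and lower bounds

We first note that $F=F(k,\lambda)\ge1$ satisfies
$$\frac{mF}{\lambda+F}\le\frac{64}{F\min\{k,F\}}.\tag{7}$$
Indeed, $F$ is at most four times its largest term. The four cases give, respectively, $m\le4/(kF)$, $m\le16/F^2$, $mF/\lambda\le16/(kF)$ and $mF/\lambda\le64/F^2$.

**Theorem B.1.** *For $\lambda\ge0$ and $1\le k\le p$, we have $\mathcal K_\lambda(k,p)\asymp\min\{V_p,F(k,\lambda)\}$.*

*Proof.* Write $K=\mathcal K_\lambda(k,p)$. By (6), $1\le K\le V_p$.

*Upper bound.* We may assume $K\ge4$. Put $n=\min\{k,\lfloor K/4\rfloor\}$ and $\mu=mK/(\lambda+K)$. By (1), $y_{s+1}\ge y_s-1$, so $y_s\ge3K/4$ for $s\le n$. Hence, for $s<n$,
$$\psi_{s+1}\ge\Big(1-\frac4{3K}\Big)\psi_s+\frac34\mu .$$
Since $(1-4/(3K))^n\ge2/3$, we get $\psi_n\ge n\mu/2$. Lemma B.1 gives $2\ge\psi_ny_n\ge3n\mu K/8$, and therefore
$$mK^2\min\{k,K\}\lesssim\max\{\lambda,K\}.$$
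In each of the four cases, this bounds $K$ by a constant times one term of $F$.

*Lower bound.* We may assume $F\ge256$. Put $n=\min\{p,\lfloor F/128\rfloor\}$. Revealing all states up to time $p-n$ can only reduce the risk, and it restarts the process from rest. Thus $K\ge\mathcal K_\lambda(\min\{k,n\},n)$.

On the orbit of this shorter problem, (6) gives $y_s\le n+1\le F$. By (1) and (7),
$$\psi_s\le\min\{k,n\}\frac{mF}{\lambda+F}\le\frac{64}F .$$
So (6) yields $K\ge(1-64n/F)V_n\ge V_n/2\gtrsim\min\{V_p,F\}$. ∎

### B.3 Proof of Theorem 3.3

Write $K=\mathcal K_0(k,p)$. The point $(\psi_k,y_k)$ lies on $\Gamma_n$ with $n=p+1-k$, and no time before $n$ is observed. If $\kappa<\infty$, the hypotheses imply $n\min\{mk,\sqrt m\}\to\infty$.

**The case $\kappa=0$.** Here $K\asymp1/(mk)$ and $mk^2\to0$. For $s\le k$ we have $\psi_s\le mk$, and for $s<k$ we have $y_s-1\le y_{s+1}\le y_s/(1-mk)$. Hence $y_s=K(1+O(mk^2))$ for $s\le k$. Then (1) gives $\psi_k=mk(1+O(mk^2))$. Lemma B.1 gives $\psi_ky_k\to2$, so $K\sim2/(mk)$.

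**The limiting equation.** Let $\kappa>0$, so that $\sqrt mK\asymp1$. Pass to a subsequence along which $\sqrt mK\to\Lambda\in(0,\infty)$. In the variables $\Psi_s=\psi_s/\sqrt m$ and $Y_s=\sqrt m\,y_s$, recursion (1) reads, for $s<k$,
$$\Psi_{s+1}-\Psi_s=\sqrt m\Big(1-\frac{\Psi_s(1-\sqrt m\Psi_s)}{Y_s}\Big),\qquad Y_{s+1}-Y_s=\sqrt m\Big(\frac{\Psi_sY_s}{1-\sqrt m\Psi_s}-1\Big).$$
Fix $\sigma<\infty$ and consider $s\le\sigma/\sqrt m$. Since $\psi_r\le rm$, both $\Psi_s$ and $Y_s\le Y_0/\prod_{r<s}(1-\psi_r)$ are bounded. Since $p\sqrt m\to\infty$, we may keep the first $\lceil m^{-1/2}\rceil$ terms of (6), which bounds $Y_s$ away from zero.

The recursion is therefore an Euler scheme, with local error $O(m)$, in a compact region where the vector field is smooth. It converges uniformly on bounded subintervals of $[0,\kappa]$ to the solution of
$$\Psi'=1-\Psi/Y,\qquad Y'=\Psi Y-1,\qquad\Psi(0)=0,\quad Y(0)=\Lambda.\tag{8}$$
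This solution has $Y>0$, and $\Psi>0$ at positive times. Lemma B.1 gives $Y'\le1$ throughout. It also gives $Y'(\kappa)=1$ if $\kappa<\infty$.

**Identification of $\Lambda$.** Differentiation shows that $\Psi/Y+\log Y-\Psi^2/2$ is constant along (8), with value $\log\Lambda$. Consequently
$$(Y')^2=1-2Y^2\log(\Lambda/Y),\qquad(\log Y)''=1-Y^{-2},\qquad Y'(0)=-1 .$$
The squared speed of $\log Y$ is $Y^{-2}+2\log(Y/\Lambda)$. As a function of $Y$, it decreases on $(0,1)$, increases on $(1,\infty)$, and has minimum $1-2\log\Lambda$. There are three cases.

- If $\Lambda<\sqrt e$, then $Y'$ is negative and bounded away from zero, so $Y$ reaches zero in finite time. This is incompatible with every $\kappa\in(0,\infty]$.
- If $\Lambda=\sqrt e$, then $Y$ decreases forever toward $1$. This is possible only for $\kappa=\infty$.
- If $\Lambda>\sqrt e$, then $Y$ turns at $Y_-$ and returns to $\Lambda$ at the time given by the right side of (3). Before that time $Y'<1$, and just after it $Y'>1$. So $\kappa$ is finite and (3) holds.

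For uniqueness, suppose that $\Lambda_1<\Lambda_2$ both satisfy (3). The off-diagonal derivatives of the vector field in (8) are $\Psi/Y^2\ge0$ and $Y>0$. The comparison principle for cooperative systems gives $\Psi_1\le\Psi_2$ and $Y_1\le Y_2$ on $[0,\kappa]$. Then $(Y_2-Y_1)'\ge0$, so $Y_2(\kappa)>Y_1(\kappa)$. This contradicts $\Psi_1Y_1=\Psi_2Y_2=2$ at time $\kappa$. All subsequences therefore have the same limit. ∎

## C Optimization error

Fix $\lambda=M/R$ and $F=F(k,\lambda)$, and let $G_j=\mathbb E[z_jz_j^\top\mid A,S]$. In $(u_{j+1},z_j)$, the coefficient of $\xi_{j+1-r}$ depends on $r$ but not on $j$. Increasing $j$ only adds independent terms. Hence $G_j$ and $\mathcal R_j(B)$ are nondecreasing in $j$.

### C.1 Effective dimension

**Lemma C.1.** *The quantity $d_{\rm eff}=\operatorname{Tr}[G_P(G_P+\lambda I)^{-1}]$ satisfies $\lim d_{\rm eff}/d\lesssim1/F+k/F^2$.*

*Proof.* The limit exists by Lemma E.1. Run the filter of Appendix A.1 with $P$ in place of $p$. The matrix $G_P+\lambda I$ is the covariance of the noisy context. A diagonal block of its inverse is the inverse covariance of one noisy token given all the others. The block for time $j$ therefore dominates $(S\Pi_jS^\top+\lambda I)^{-1}$. Thus
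$$d_{\rm eff}\le\sum_{j\text{ observed}}\operatorname{Tr}\big[S\Pi_jS^\top(S\Pi_jS^\top+\lambda I)^{-1}\big]=\sum_{j\text{ observed}}\operatorname{Tr}(I-\Pi_j^{-1}\Pi_j^+).$$

Let $j$ be the $i$-th observed time, and put $w_i=\varphi_j^+(0)$ and $t=m/(\lambda+w_i)$. Apply Lemma E.2 as in (5), with $t'=0$ and $\Theta=\Pi_j^{-1}$. This gives
$$\tau(I-\Pi_j^{-1}\Pi_j^+)\to t\varphi_j(t)=\frac{mw_i}{\lambda+w_i}.$$
Let $F_i=F(i,\lambda)\ge F$. If $g^2\ge1/2$, then $1+g^2w_i=\mathcal K_\lambda(i,j)$ and Theorem B.1 give $w_i\lesssim F_i$. Otherwise $w_i\le2\le2F_i$. By (7),
$$\lim\frac{d_{\rm eff}}d\lesssim\sum_{i\le k}\frac1{iF_i}+\frac k{F^2}.$$

Put $D=\max\{1/(mk),\sqrt{\lambda/(mk)}\}$. The sum is at most $\min\{mk,2\sqrt{mk/\lambda}\}\le2/D$. Finally,
$$F\le2D+\sqrt{kD}+(kD^2)^{1/3}\le4\max\{D,\sqrt{kD}\},$$
so $1/D\le4/F+16k/F^2$. ∎

### C.2 Covariance comparison

**Lemma C.2.** *If $P\ge2p$ and (2) holds with $C_0$ large enough, then $\tau\big[(G_p-9(\widehat G+\lambda I))_+\big]\to0$.*

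*Proof.* By Lemma E.1, we may work in the untied model (U2). Condition on its transition and sketch matrices. The contexts at position $j$ are then the rows of $H_jG_j^{1/2}$, where the $H_j$ are independent standard Gaussian $N\times Mk$ matrices. The $G_j$ are still nondecreasing, and $d_{\rm eff}/d$ has the same limit. By Lemma C.1, we may assume $d_{\rm eff}\le NP/32$.

All sums below run over the $n\ge P/2$ positions $p\le j\le P$. Let
$$\mathcal U=\{b:\ b^\top G_pb=1,\ \lambda\|b\|^2\le1\},\qquad b_j=G_j^{1/2}b .$$
For $b\in\mathcal U$ and $a=(a_j)$ in the unit ball of $\mathbb R^{nN}$, define
$$\mathcal X_{b,a}=\sum_j\big(a_j^\top H_jb_j+\zeta_j\|a_j\|\|b_j\|\big),\qquad\mathcal Y_{b,a}=\sum_j\big(\|b_j\|v_j^\top a_j+\|a_j\|h_j^\top b_j\big).$$
Here the scalars $\zeta_j$ and the vectors $v_j,h_j$ are independent standard Gaussians. The covariance of $\mathcal X$ minus that of $\mathcal Y$ is
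$$\sum_j\big(\|a_j\|\|a_j'\|-a_j^\top a_j'\big)\big(\|b_j\|\|b_j'\|-b_j^\top b_j'\big).$$
This is nonnegative, and it vanishes when $b=b'$. So Lemma E.3 applies.

Given $b$, put $\beta_j=1/\|b_j\|\in(0,1]$ and choose $a_j=\beta_jv_j/(\sqrt n\|v_j\|)$. Then
$$\sqrt n\,\mathcal Y_{b,a}=\sum_j\|v_j\|+b^\top w_\beta,\qquad w_\beta=\sum_j\beta_jG_j^{1/2}h_j .$$
For fixed $\beta\in[0,1]^n$, the vector $w_\beta$ has covariance $D_\beta=\sum\beta_j^2G_j\preceq nG_P$. Thus $w_\beta^\top(D_\beta+n\lambda I)^{-1}w_\beta$ has mean at most $d_{\rm eff}$ and variance $O(d)$. It is $O(d)$-Lipschitz in $\beta$ with probability tending to one. Since $n$ is fixed, a finite net bounds it by $d_{\rm eff}+o(d)$ uniformly in $\beta$.

For our choice of $\beta$, we have $b^\top(D_\beta+n\lambda I)b\le2n$. By Cauchy–Schwarz, with probability tending to one,
$$\min_b\max_a\mathcal Y_{b,a}\ge\sqrt{nN}-\sqrt{2d_{\rm eff}}-o(\sqrt d)\ge0.4\sqrt{NP}.$$
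The terms containing $\zeta_j$ are bounded in probability, uniformly in $a$ and $b$. Lemma E.3 therefore gives $\sum_j\|H_jb_j\|^2\ge NP/9$ for all $b\in\mathcal U$, with probability tending to one. Hence $b^\top\widehat Gb\ge1/9$ on $\mathcal U$. Every other $b$ with $b^\top G_pb=1$ has $\lambda\|b\|^2>1$. So $G_p\preceq9(\widehat G+\lambda I)$ in the untied model, which proves the claim. ∎

### C.3 Proof of Theorem 3.2

Let $B^\circ$ minimize $\mathcal R_P(B)+\|B\|_F^2/R$. It depends only on $(A,S)$. Put
$$J=2f(B^\circ)+\|B^\circ\|_F^2/R,\qquad\Delta=B_L-B^\circ .$$
Monotonicity in the position and Theorem B.1 give $\limsup\mathbb EJ\le\mathcal K_\lambda(k,P)\lesssim F$.

The function $f$ is convex and $(\|\widehat G\|_{\rm op}/M)$-smooth. Under Assumption 3, $f(B_t)$ is nonincreasing and
$$2\gamma_t\big(f(B_t)-f(B^\circ)\big)\le\|B_{t-1}-B^\circ\|_F^2-\|B_t-B^\circ\|_F^2 .$$
Summing over $t$ and dividing by $R$ gives
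$$2f(B_L)+\|\Delta\|_F^2/R\le J.\tag{9}$$

*Upper bound.* We have $M^{-1}\|\Delta\|_{\widehat G}^2\le4f(B_L)+4f(B^\circ)\le4J$. With (9), this gives $M^{-1}\|\Delta\|^2_{\widehat G+\lambda I}\le5J$. Since $\mathcal R_p(B_L)\le2\mathcal R_p(B^\circ)+2M^{-1}\|\Delta\|_{G_p}^2$,
$$\mathcal R_p(B_L)\le2\mathcal R_P(B^\circ)+90J+\frac2M\|\Delta\|_{\rm op}^2\operatorname{Tr}\big[(G_p-9(\widehat G+\lambda I))_+\big].$$
The operator norms of $B_L$ and $B^\circ$ are at most $1/\lambda$ times those of the empirical and population cross-covariances, respectively. They therefore have bounded moments. By Lemma C.2, the last term tends to zero in expectation. Hence $\mathbb E\mathcal R_p(B_L)\lesssim F$.

*Lower bound.* By (9), $\|B_L\|_F^2/R\le4J$. For $\eta\in(0,1]$ we have $F(k,\eta\lambda)\ge\sqrt\eta F$. The definition of the oracle risk and Theorem B.1 give
$$\liminf\mathbb E\mathcal R_p(B_L)\ge\mathcal K_{\eta\lambda}(k,p)-4\eta\limsup\mathbb EJ\ge c\min\{V_p,\sqrt\eta F\}-C\eta F .$$
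Let $W=\min\{V_p,F\}$ and choose $\sqrt\eta=\varepsilon W/F$. The right side is at least $(c\varepsilon-C\varepsilon^2)W$. A small absolute $\varepsilon$ completes the proof. ∎

## D Sampling error

### D.1 Exact Bayes risk

**Lemma D.1.** *For every $g\in(0,1]$, the limits $\ell_p=1+\mathcal E_p$ exist, and $\liminf\mathcal L^\star\ge\ell_p$. Set $\ell_0=1$, $q_{-1}=1$, and, for $i\ge0$,*
$$q_i=\ell_{i+1}-\ell_i,\qquad c_i=\nu\sum_{j=i+1}^P\frac1{\ell_j}.$$
*Then $q_i>0$ and*
$$q_i=g^2q_{i-1}(1-\chi_i),\qquad\chi_i:=\sum_{j\ge i}c_jq_j=\nu\sum_{j=i+1}^P\Big(1-\frac{\ell_i}{\ell_j}\Big).\tag{10}$$

*Proof.* Let $\sqrt d\,X_j$ be the $d\times N$ matrix of training states at position $j$, and put
$$Q=\Big(g^{-2}I+\sum_{j\le P}X_jX_j^\top\Big)^{-1}.$$

*The posterior.* The likelihood of all the states is proportional to $\prod\exp(-\|x_{j+1}-Ax_j\|^2/2)$. Given the training states and the test prefix, the rows of $A$ are therefore independent Gaussians with common precision $dQ^{-1}+\sum_{j<p}x_jx_j^\top$. The conditional covariance of $x_{p+1}$ is $\sigma^2I$, where
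$$\sigma^2=1+x_p^\top\Big(dQ^{-1}+\sum_{j<p}x_jx_j^\top\Big)^{-1}x_p .$$
The optimal full-state loss is $\mathbb E\sigma^2$. A sketched learner that is also given the states has optimal loss $\mathbb E[\sigma^2\operatorname{Tr}(SS^\top)/M]=\mathbb E\sigma^2$. Thus $\mathcal L^\star\ge\mathbb E\sigma^2$.

For $j\le p$, concentration of Gaussian quadratic forms gives $d^{-1}x_j^\top Qx_p-\tau(QA^{p-j}\Sigma_j)\to0$. For $j<p$ the trace tends to zero by Lemma E.1, because its degree is nonzero. Woodbury's identity then removes the test prefix. So
$$\ell_p=1+\lim\tau(Q\Sigma_p),\qquad q_i=\lim\tau\big((A^i)^\top QA^i\big).$$
Each $q_i$ is positive, because $Q$ is bounded below and $\tau((A^i)^\top A^i)\to g^{2i}$.

*The recursion.* Pass to the model (U2), in which $A^i$ becomes a product $T_i=A_1\cdots A_i$ of independent copies. Given these copies, all columns of all $X_j$ are independent. Those of $X_j$ have covariance $d^{-1}\sum_{i<j}T_iT_i^\top$. In Lemma E.2, their coefficient $1+h$ tends to $\ell_j$. Hence
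$$q_i=\lim\tau(T_i^\top\bar QT_i),\qquad\bar Q=\Big(g^{-2}I+\sum_jc_jT_jT_j^\top\Big)^{-1}.\tag{11}$$
The identity $\tau(\bar Q\bar Q^{-1})=1$ gives $q_0/g^2+\chi_0=1$, which is (10) for $i=0$.

For $i\ge1$, put
$$Z=T_{i-1}^\top\bar QT_{i-1},\qquad U=\sum_{j\ge i}c_j(A_{i+1}\cdots A_j)(A_{i+1}\cdots A_j)^\top .$$
The matrix $\bar Q^{-1}$ depends on $A_i$ only through $T_{i-1}A_iUA_i^\top T_{i-1}^\top$. The derivative of $Z$ with respect to $A_i$ in a direction $E$ is thus $-Z(EUA_i^\top+A_iUE^\top)Z$. Gaussian integration by parts gives
$$\mathbb E\tau(A_i^\top ZA_i)=g^2\,\mathbb E\big[\tau(Z)\big(1-\tau(UA_i^\top ZA_i)\big)\big]-\frac{g^2}d\,\mathbb E\tau(UA_i^\top Z^2A_i).$$
By (11), the first three traces tend to $q_i$, $q_{i-1}$ and $\chi_i$. The last term is $O(1/d)$. This proves the recursion. The second expression for $\chi_i$ follows by exchanging the sums. ∎

By (10), $0\le\chi_i<1$ and $\chi_i\le1/\delta$. With $n=\lfloor\delta/2\rfloor$, it follows that
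$$q_{i-1}\ge g^{2i}/2\quad(0\le i\le n),\qquad\ell_p\ge\tfrac12V_{\min\{p,n\}}\gtrsim\min\{V_p,\delta\}.\tag{12}$$

### D.2 Proof of Theorem 3.4

Let $g=1$. By (10), the $q_i$ are nonincreasing, at most $1$, and constant for $i\ge P-1$. Therefore
$$p\,q_{P-1}\le\mathcal E_p\le\min\{p,\ \mathcal E_P+p\,q_{P-1}\}.\tag{13}$$

**Step 1: $\chi_i\le3/(i+3)$.** Put $a_i=c_iq_i=\chi_i-\chi_{i+1}$. Since $c_i$ is nonincreasing, $a_j\le a_{j-1}(1-\chi_j)$. Thus
$$a_{j-1}-a_j\ge a_j\chi_j\ge\tfrac12(\chi_j^2-\chi_{j+1}^2).$$
Summing over $j>i$ gives
$$a_i\ge\chi_{i+1}^2/2.\tag{14}$$
Whenever $\chi_{i+1}>0$, this implies $1/\chi_{i+1}-1/\chi_i\ge1/(2+\chi_{i+1})\ge1/3$. The claim follows from $\chi_0<1$.

**Step 2: $\mathcal E_P\lesssim\delta$.** Let $h=\lceil P/2\rceil$, so that $\mathcal E_P\le2\mathcal E_h$. For $i<h$, keep only the terms $j\ge h$ in (10). This gives
$$1-\ell_i/\ell_h\le2\delta\chi_i\le6\delta/(i+3).$$
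If $\delta\le1/4$, take $i=0$ to get $\mathcal E_h\le4\delta$. Otherwise take $i=\lceil12\delta\rceil$. Either $i\ge h$ or the display applies. In both cases $\ell_h\le2\ell_i\le2(1+i)\lesssim\delta$.

**Step 3: $q_{P-1}\lesssim\delta(1+\delta)/P^2$.** We have $c_j\ge\nu(P-j)/\ell_P$ for $j<P$. By Step 1,
$$\frac6P\ge\chi_{\lfloor P/2\rfloor}\ge q_{P-1}\frac{\nu P^2}{8\ell_P}.$$
Hence $q_{P-1}\le48\,\delta\ell_P/P^2$, and $\ell_P\lesssim1+\delta$ by Step 2.

**Step 4: $q_{P-1}\gtrsim\min\{1,\delta(1+\delta)/P^2\}$.** Let $n=\lfloor\delta/2\rfloor$. By (12), $q_{n-1}\ge1/2$, which settles the case $n\ge P$. Otherwise $\ell_n\ge1+n/2\ge(1+\delta)/4$. So for $i\ge n$,
$$c_i\le\bar c:=\frac4{\delta(1+\delta)}.$$
If $q_{P-1}>1/(4\bar cP^2)$, we are done. If not, we show by downward induction that $q_i\le2q_{P-1}$ for $n-1\le i\le P-1$. Suppose this holds for all indices above $i$. Then $\chi_r\le2\bar cPq_{P-1}\le1/(2P)$ for $r>i$, and
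$$\frac{q_{P-1}}{q_i}=\prod_{r=i+1}^{P-1}(1-\chi_r)\ge\frac12 .$$
This completes the induction, and gives $q_{P-1}\ge q_{n-1}/2\ge1/4$.

**Step 5: $\mathcal E_p\gtrsim\min\{p,\delta\}$.** For $\delta\ge2$, this follows from the first bound in (12). Let $\delta<2$. Since $\mathcal E_p\ge q_0=1-\chi_0$, we may assume $\chi_0\ge1/2$. By (14),
$$a_0\ge\max\{\chi_0-\chi_1,\ \chi_1^2/2\}\ge1/32 .$$
As $c_0\le1/\delta$, we obtain $q_0=a_0/c_0\ge\delta/32$.

Together with (13), Steps 2 and 3 give the upper bound, and Steps 4 and 5 give the lower bound. The statement about $\mathcal L^\star$ is part of Lemma D.1. ∎

## E Auxiliary lemmas

Let $\sqrt d\,W_q$ be the $d\times N$ matrix of training innovations at time $q$. Give $A$ degree $1$, $S$ degree $0$, and $W_q$ degree $q$. Transposition reverses the sign of the degree. Then $X_j=\sum_{q\le j}A^{j-q}W_q$ has degree $j$.

In a product of these matrices and their transposes, assign an integer *level* to the space at the right end. Let each factor of degree $e$ map level $l$ to level $l+e$. The *untied* product replaces a factor $X$ from level $l$ to level $l+e$ by an independent copy $X^{(l)}$. It replaces a factor $X^\top$ from level $l+e$ to level $l$ by $(X^{(l)})^\top$.

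**Lemma E.1 (Untying).** *If a square product has nonzero total degree, its normalized trace tends to zero. If it has degree zero, its normalized trace and that of its untied version tend to the same constant.*

*Both statements extend to sums, and to block matrices with a level assigned to each block. They also extend to expressions containing finitely many nested continuous functions of symmetric level-preserving matrices. This includes inverses of matrices that are bounded below with probability tending to one.*

*Proof.* We use the standard limit formula for independent Gaussian matrices with proportional dimensions (see Mingo & Speicher, 2017). The normalized trace of a product converges in $L^2$ to a sum over noncrossing pairings that match each factor with a transposed occurrence of the same matrix. The weight of a pairing depends only on the pairing, the variances and the aspect ratios. The additional Wick pairings that arise for real entries are of lower order.

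A product of nonzero degree has no such pairing. In any such pairing, the factors strictly between two partners are paired among themselves, so their total degree is zero. The two partners therefore connect the same two levels, and untying replaces them by the same copy. Hence the tied and untied products have the same admissible pairings, with the same weights.

Sums and blocks follow by linearity. Continuous functions follow by uniform polynomial approximation on compact intervals that contain the relevant spectra with probability tending to one. ∎

We use two assignments of levels.

**(U1)** In the Kalman recursion, place time $j$ at level $j$. The untied recursion uses independent copies of $A$ and $S$ at each time.

**(U2)** In the training covariances, place the most recent state or token of every sample at level $0$, and lag $i$ at level $-i$. The space $\mathbb R^N$ of the position-$j$ samples is then at level $-j$. Different positions thus use independent innovations, while sharing the matrices $A_i=A^{(-i)}$ and $S^{(-i)}$. Given these matrices, all $NP$ samples are independent Gaussians. Their covariances are the untied versions of $G_j$ or $\Sigma_j$.

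The last two lemmas are standard results, stated in the forms that we use.

**Lemma E.2 (Deterministic equivalent; Silverstein & Bai, 1995; Wagner et al., 2012).** *Let $v_i\sim\mathcal N(0,C_i/d)$ be independent vectors in $\mathbb R^d$, for $i\le n=O(d)$. Let $C_i$, $D$ and $\Theta$ be deterministic with uniformly bounded operator norms, and suppose that $D\succeq cI$ for a fixed $c>0$. Put $Q=(D+\sum_iv_iv_i^\top)^{-1}$ and $h_i=\tau(C_iQ)$. Then*
$$\tau(\Theta Q)-\tau\Big[\Theta\Big(D+\frac1d\sum_i\frac{C_i}{1+h_i}\Big)^{-1}\Big]\to0 .$$

We apply this lemma conditionally on the matrices that determine $C_i$, $D$ and $\Theta$.

**Lemma E.3 (Gordon, 1985).** *Let $\mathcal X_{b,a}$ and $\mathcal Y_{b,a}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb E\mathcal X_{b,a}\mathcal X_{b',a'}\ge\mathbb E\mathcal Y_{b,a}\mathcal Y_{b',a'}$ for all indices, with equality when $b=b'$. Then, for every $t$,*
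$$\mathbb P\big(\min_b\max_a\mathcal X_{b,a}\ge t\big)\ge\mathbb P\big(\min_b\max_a\mathcal Y_{b,a}\ge t\big).$$
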